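# Secure Modulo Sum via Fading Multiple Access Channel: A Double-Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which a receiver can learn the modulo sum of the messages of $c\ge2$ players, and nothing else, over a Gaussian multiple access channel (MAC) whose gains are known only to the receiver. The players have no shared secret key and no feedback. Suppose that the gains are independent across players and channel uses and have bounded densities and finite second moments. For fixed $c$ and fixed gain distributions, we prove that the secure modulo sum capacity is $\Theta(\log\log P)$ as the power $P$ grows. The converse follows from a new upper bound for general MACs, which also limits the capacity under uniform finite-field fading to two bits for every field size. The direct part encodes data in the choice of which transmitted digits are random. When the gains have mean one and Gaussian fluctuations of size $P^{-\alpha/2}$, $0\le\alpha\le1$, we show that exactly a fraction $\alpha$ of the degrees of freedom remains.

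## I. Introduction

Modulo summation is a basic task of information-theoretic multiparty computation, and its classical protocols use private channels between the players [1]. Hayashi [2] proposed to replace these channels by a MAC from the players to a third party (Receiver). He defined the secure modulo sum capacity $C_{\rm SMS}$, determined it for channels with a group symmetry, and gave a lower bound for other channels. The motivating application is wireless communication, where the received signal is
$$\tilde Y=G_1X_1+\cdots+G_cX_c+N.\tag{1}$$
The Gaussian examples in [2] have equal, constant gains $G_i$, so the channel itself performs an addition. Wireless gains fluctuate, however, and the players do not know them exactly. This raises the question of how much capacity remains when the players cannot align their signals.

The task is a secure version of compute-and-forward [3]. For two players and known real gains, lattice codes achieve $\frac12\log P-O(1)$ [4], [5]. Under weak secrecy, the scheme of [6] meets the upper bound of [7] at high power. Linear codes are treated in [8]. The closest work on unknown gains is by Vatedka and Kashyap [9]. They analyze particular lattice schemes for constant gains known only to Receiver, and observe that a noiseless channel with an irrational gain ratio reveals both lattice codewords. They do not bound the rate of arbitrary codes.

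This paper determines the order of the capacity when the gains are drawn afresh in each channel use and are known only to Receiver. For independent real or complex gains with bounded densities and finite second moments, including Rayleigh and Rician fading, we prove
$$\frac{\log_3 2}{4(c-1)}\log\log P-O(1)\ \le\ C_{\rm SMS}\ \le\ 2\log\log P+O(1).\tag{2}$$
Thus a fixed fluctuation of this kind, however small, removes all degrees of freedom, for every code. Nevertheless, the capacity is unbounded. Ordinary capacity is known to grow double-logarithmically when Receiver does not know the gains [10]. In our setting Receiver knows them perfectly, and ordinary capacity has order $\log P$.

The upper bound is an instance of a converse for general MACs. We show that, up to a small error, Receiver's observation acts like a separate quantization of each player's input. Such an observation cannot reveal the sum without revealing the summands. The argument builds on three earlier ideas. Bounding an output entropy by pairwise overlaps comes from Davoodi and Jafar [11], whose broadcast-channel bound has a $\log\log P$ remainder. The choice of the quantizer is inspired by density-restoring partitions [12]. Inequality (15) below is a version of an inequality for overlapping rectangles [13].

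The lower bound uses a new code. Each player's data decide which digits of its signal are random, and together the players define a walk. Receiver resolves the digits up to the global minimum of the walk and learns almost nothing else. The location of this minimum discloses modulo sums of bits that remain hidden. The secrecy estimate adapts Kaufman's proof of Marstrand's projection theorem [14].

Section II fixes notation. Section III recalls the capacity and states the results. Section IV proves the general converse, and Section V treats the fading channel. The appendices prove three lemmas used in Section V.

## II. Notations

Logarithms without a subscript are natural. Following [2], we write $[c]:=\{1,\ldots,c\}$, $\vec M_{\mathcal J}:=(M_i)_{i\in\mathcal J}$, $\vec M:=\vec M_{[c]}$, and $M_{\mathcal J}:=\oplus_{i\in\mathcal J}M_i$. Bold letters denote sequences over $n$ channel uses. The joint input is $X=(X_1,\ldots,X_c)$, and $X^{(t)}$ is its value at time $t$.

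We treat the real and complex cases together. Let $\mathbb X$ be $\mathbb R$ or $\mathbb C$, identified with $\mathbb R^m$ for $m=1$ or $2$. Put $g\cdot x:=\sum_i g_ix_i$, and let $\|\cdot\|$ be the Euclidean norm. The centered Gaussian density $\phi_v$ on $\mathbb R^m$ with covariance $vI$ satisfies
$$\int\phi_1(y-a)\,\phi_1(y-a')\,dy=\phi_2(a-a').\tag{3}$$
If $G_1,\ldots,G_c$ are independent with densities at most $\delta^{-m}$, conditioning on all but one of them shows that, for $x\ne0$,
$$G\cdot x\ \text{ has density at most }\ \big(\delta\max_i|x_i|\big)^{-m}.\tag{4}$$

## III. Secure Modulo Sum Capacity

We recall the definition from [2]. Let $W$ be a memoryless MAC with $c\ge2$ inputs. The messages $M_1,\ldots,M_c$ are independent and uniform on $\mathbb F_q^{k_n}$. Player $i$ generates $\mathbf X_i$ from $M_i$ and independent private randomness. Receiver estimates $M_{[c]}$ from $\mathbf Y$, with error probability $\epsilon_n$. We require
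$$\epsilon_n\to0,\qquad I(\mathbf Y;\vec M_{\mathcal J})\to0\quad\text{for all }\emptyset\ne\mathcal J\subsetneq[c].\tag{5}$$
The capacity $C_{\rm SMS}(W)$ is the supremum of $\limsup_n\frac{k_n}{n}\log q$ over all prime powers $q$ and all such code sequences.

### A. General MAC

Let $w(y|x)$ be the density of $W$ with respect to a $\sigma$-finite measure $\mu$. A *separate quantizer* is a map $\pi(x)=(\pi^1(x_1),\ldots,\pi^c(x_c))$ with countable range.

Consider a finite family $\{\pi_\kappa\}_{\kappa\in\mathcal K}$ of separate quantizers, real numbers $\ell_\kappa$, uniformly bounded probability densities $r_{\kappa,z}$ with respect to $\mu$, and a function $b\ge0$. We impose, for all $x,x'$ and $\kappa$,
$$\int w(y|x)\,w(y|x')\,\mu(dy)\le\sum_{\kappa\in\mathcal K}e^{-\ell_\kappa}\,1[\pi_\kappa(x)=\pi_\kappa(x')],\tag{6}$$
$$-\int w(y|x)\log r_{\kappa,\pi_\kappa(x)}(y)\,\mu(dy)\le\ell_\kappa+b(x).\tag{7}$$
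Condition (7) says roughly that a cell of $\pi_\kappa$ produces outputs in a region of volume $e^{\ell_\kappa+b}$. Condition (6) says that two output distributions overlap only as much as their common cells explain.

**Theorem 1.** *Under (6) and (7), every code and every $i\in[c]$ satisfy*
$$k_n\log q\le I(\mathbf Y;M_i)+2H(M_{[c]}|\mathbf Y)+2n\log|\mathcal K|+\sum_{t=1}^n\mathbb E\,b(X^{(t)}).\tag{8}$$
*Hence, if all admissible codes satisfy $\frac1n\sum_t\mathbb E\,b(X^{(t)})\le\bar b$, then*
$$C_{\rm SMS}(W)\le2\log|\mathcal K|+\bar b.$$

The second statement follows from (8) and Fano's inequality. It needs only the weak secrecy $I(\mathbf Y;M_i)=o(n)$ of a single player.

**Corollary 1.** *Let the alphabets be finite, and let the output for input $x$ be uniform on a set $\mathcal S_x\subset\mathcal Y$ of size $\theta|\mathcal Y|$. If $\chi\ge1$ and $|\mathcal S_x\cap\mathcal S_{x'}|\le\chi\theta^2|\mathcal Y|$ for all $x\ne x'$, then $C_{\rm SMS}(W)\le2\log2+\log\chi$.*

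*Proof.* Use counting measure and two quantizers. For the identity map, take $\ell=\log(\theta|\mathcal Y|)$ and $r=w(\cdot|x)$. For the constant map, take $\ell=\log(|\mathcal Y|/\chi)$ and $r$ uniform. Then (6) and (7) hold with $b=\log\chi$. $\square$

For example, let $Y=(G,G\cdot X)$ over a finite field $\mathbb F$, with $G$ uniform on $\mathbb F^c$. Then $\theta=1/|\mathbb F|$ and $\chi=1$, so the capacity is at most two bits. With fixed, known, nonzero gains, it is $\log|\mathbb F|$ by [2, Theorem 1] after rescaling the inputs.

### B. Fading Gaussian MAC

The channel $W_P$ has inputs in $\mathbb X$ and output $Y=(G,\tilde Y)$, where $\tilde Y$ is given by (1) and $N$ has density $\phi_1$. The gains and the noise are mutually independent, independent of the inputs, and i.i.d. over time. We assume that

**(F)** each $G_i$ has density at most $\delta^{-m}$, where $0<\delta\le1$, and $\mathbb E|G_i|^2\le\beta$.

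Codes must satisfy $\mathbb E\|\mathbf X_i\|^2\le nP$, where $P\ge3$.

**Theorem 2.** *Under (F), $C_{\rm SMS}(W_P)$ satisfies (2). The $O(1)$ terms depend only on $c,\delta,\beta$.*

The next theorem describes the transition to known gains.

**Theorem 3.** *Assume (F), and put $\Lambda:=\min(\sqrt P,1/\delta)$. Then*
$$C_{\rm SMS}(W_P)\le m\log\Lambda+2\log\log(e+\delta^2P)+O(1).\tag{9}$$
*If also $\mathbb E|G_i-1|^2\le\beta\delta^2$ for all $i$, then*
$$C_{\rm SMS}(W_P)\ge m\log\Lambda-O(1).\tag{10}$$
*These $O(1)$ terms depend only on $c$ and $\beta$.*

In particular, suppose that $G_i=1+P^{-\alpha/2}G_i'$, where $G_i'$ has density $\phi_1$ and $0\le\alpha\le1$. Then $C_{\rm SMS}(W_P)/(\frac m2\log P)\to\alpha$.

## IV. Proof of Theorem 1

Write $S:=M_{[c]}$.

**Step (1): Choice of a quantizer.** For $\boldsymbol\kappa\in\mathcal K^n$, let $\pi_{\boldsymbol\kappa}$ apply $\pi_{\kappa_t}$ at time $t$. Put $\ell_{\boldsymbol\kappa}:=\sum_t\ell_{\kappa_t}$ and $r_{\boldsymbol\kappa,\mathbf z}(\mathbf y):=\prod_tr_{\kappa_t,z_t}(y_t)$. Multiplying (6) over time and summing (7) over time give the same conditions for the $n$-fold channel, with family $\mathcal K^n$ and function $\sum_tb(x^{(t)})$.

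Define
$$p_{\boldsymbol\kappa}(\mathbf z|s):=\Pr\{\pi_{\boldsymbol\kappa}(\mathbf X)=\mathbf z\mid S=s\},\qquad
\Gamma(\mathbf x,s):=\sum_{\boldsymbol\kappa}e^{-\ell_{\boldsymbol\kappa}}\,p_{\boldsymbol\kappa}(\pi_{\boldsymbol\kappa}(\mathbf x)|s).\tag{11}$$
Almost surely $\Gamma(\mathbf X,S)>0$. Let $p(\mathbf y|s)$ be the output density given $S=s$. Averaging (6) over $\mathbf x'\sim P_{\mathbf X|S=s}$ gives $\int w(\mathbf y|\mathbf x)p(\mathbf y|s)\,d\mu^n\le\Gamma(\mathbf x,s)$. By Jensen's inequality,
$$\mathbb E\log\frac{p(\mathbf Y|S)}{\Gamma(\mathbf X,S)}\le0.\tag{12}$$

Given $(\mathbf X,S)=(\mathbf x,s)$, draw $\mathbf K$, conditionally independently of all other variables, with probabilities
$$\gamma(\boldsymbol\kappa|\mathbf x,s):=\frac{e^{-\ell_{\boldsymbol\kappa}}\,p_{\boldsymbol\kappa}(\pi_{\boldsymbol\kappa}(\mathbf x)|s)}{\Gamma(\mathbf x,s)}.$$
Set $Z:=(\mathbf K,\pi_{\mathbf K}(\mathbf X))$.

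**Step (2): Comparison of $Z$ with $\mathbf Y$.** Let $Q$ denote the joint law that results if $\mathbf K$ is instead uniform and independent of everything else. Thus $Q(\boldsymbol\kappa,\mathbf z|s)=|\mathcal K|^{-n}p_{\boldsymbol\kappa}(\mathbf z|s)$. Bayes' rule and the definition of $\gamma$ give
$$\frac{\gamma(\mathbf K|\mathbf X,S)}{\Pr(Z|S,\mathbf Y)}\cdot\frac{p(\mathbf Y|S,Z)}{r_Z(\mathbf Y)}\cdot\frac{\Pr(Z|S)}{Q(Z|S)}
=\frac{p(\mathbf Y|S)}{\Gamma(\mathbf X,S)}\cdot\frac{e^{-\ell_{\mathbf K}}}{r_Z(\mathbf Y)}\cdot|\mathcal K|^n.\tag{13}$$

Take expected logarithms under the true law. Each factor on the left gives a conditional relative entropy. The first equals $I(\mathbf X;Z|S,\mathbf Y)$, the second is at least $I(\mathbf Y;S|Z)$, and the third is nonnegative. On the right, we use (12) and (7). The latter applies because $\mathbf Y$ has density $w(\cdot|\mathbf X)$ given $(\mathbf X,\mathbf K)$. We obtain
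$$I(\mathbf X;Z|S,\mathbf Y)+I(\mathbf Y;S|Z)\le n\log|\mathcal K|+\sum_t\mathbb E\,b(X^{(t)}).\tag{14}$$

**Step (3): Leakage from $Z$.** Put $M':=M_{[c]\setminus\{i\}}$. Under $Q$, the variables $M_i$ and $M'$ are conditionally independent given $Z$, because the encoders are independent and the quantizers are separate. Moreover, $P_{M_iM'Z}\le|\mathcal K|^nQ_{M_iM'Z}$ pointwise, since $\gamma\le1$. Therefore
$$I(M_i;M'|Z)\le D(P_{M_iM'Z}\|Q_{M_iM'Z})\le n\log|\mathcal K|.\tag{15}$$
The variables $M_i,M',S$ are pairwise independent, and any two determine the third. Hence
$$\begin{aligned}
I(S;Z)&\le I(S;Z|M')=I(M_i;Z,M')\\
&=I(M_i;Z)+I(M_i;M'|Z)\le I(M_i;Z|S)+n\log|\mathcal K|.
\end{aligned}\tag{16}$$

**Step (4): Leakage from $\mathbf Y$.** We have
$$\begin{aligned}
I(S;\mathbf Y)&\le I(S;Z)+I(S;\mathbf Y|Z)\\
&\overset{(a)}\le I(M_i;\mathbf Y|S)+I(M_i;Z|S,\mathbf Y)+I(S;\mathbf Y|Z)+n\log|\mathcal K|\\
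&\overset{(b)}\le I(M_i;\mathbf Y|S)+2n\log|\mathcal K|+\sum_t\mathbb E\,b(X^{(t)}).
\end{aligned}$$
Here $(a)$ uses (16) and the chain rule. Step $(b)$ uses (14) and the Markov chain $M_i-\mathbf X-Z$ given $(S,\mathbf Y)$.

Finally, $I(S;\mathbf Y)=k_n\log q-H(S|\mathbf Y)$ and $I(M_i;\mathbf Y|S)\le I(M_i;\mathbf Y)+H(S|\mathbf Y)$. This proves (8). $\square$

**Remark 1.** For $c=2$, the usual secrecy argument bounds the rate by $\frac1nI(\mathbf X_1;\mathbf X_2|\mathbf Y)$. On $W_P$, independent Gaussian inputs give
$$I(X_1;X_2|Y)=I(X_1;Y|X_2)-I(X_1;Y)=\tfrac m2\log P-O(1).$$
So maximizing that quantity cannot yield Theorem 2.

## V. Fading Gaussian MAC

### A. Upper bound

We prove (9), which implies the upper bound in Theorem 2. Take $\mu=P_G\times\text{Lebesgue}$, so that $w(g,\tilde y|x)=\phi_1(\tilde y-g\cdot x)$. Put $s_j:=2^j\Lambda$, and let $J\ge0$ be the least integer with $s_J\ge\sqrt P$. If $J\ge1$, then $\Lambda=1/\delta$.

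For $0\le j<J$ and $a\in\{0,\ldots,mc\}$, the quantizer of scale $j$ and shift $a$ maps each of the $mc$ real coordinates $\xi$ of $x$ to
$$\left\lfloor\frac{\xi+as_j}{(mc+1)s_j}\right\rfloor.$$
At scale $J$ we use only the constant quantizer. Thus $|\mathcal K|=(mc+1)J+1=O(\log(e+\delta^2P))$. We set $\ell_\kappa:=m(j-1)\log2$ at scale $j$.

To check (6), put $\Delta:=\max_i|x_i-x_i'|$. By (3) and (4), its left side is
$$\mathbb E\,\phi_2(G\cdot(x-x'))\le\min\{1,(\delta\Delta)^{-m}\}.\tag{17}$$
Let $j<J$ be the smallest scale with $\Delta<s_j$, and let $j=J$ if there is none. If $j\ge1$, then $\delta\Delta\ge2^{j-1}$. So in all cases (17) is at most $2^{-m(j-1)}$.

It remains to find a quantizer of scale $j$ that does not separate $x$ from $x'$. This is immediate for $j=J$. For $j<J$, the cell boundaries of the $mc+1$ shifts partition $s_j\mathbb Z$. Since $\Delta<s_j$, each real coordinate excludes at most one shift, so some shift remains.

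To check (7), let $\hat x$ be the center of the cell $z$, with $\hat x=0$ at scale $J$. Put $r_{\kappa,z}(g,\tilde y):=\phi_{s_j^2}(\tilde y-g\cdot\hat x)$. The left side of (7) is at most
$$\frac m2\log(2\pi s_j^2)+\frac{m+c\beta\|x-\hat x\|^2}{2s_j^2}.$$
Here $s_j\ge1$. For $j<J$ we have $\|x-\hat x\|=O(s_j)$, and for $j=J$ we have $s_J^2\ge P$. Hence (7) holds with
$$b(x)=m\log\Lambda+O(1)+\frac{c\beta\|x\|^2}{2P}.$$
The power constraint gives $\bar b=m\log\Lambda+O(1)$, and Theorem 1 yields (9). $\square$

**Remark 2.** Inequality (9) also holds for some gains with memory. It suffices that each gain has second moment at most $\beta$ and has conditional density at most $\delta^{-m}$ given all past gains and the other present gains. Indeed, integrating from time $n$ backwards gives the product of the bounds (17), and Section IV uses only the $n$-fold conditions. This covers Gauss–Markov fading with nondegenerate innovations. It does not cover gains that are constant over blocks.

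### B. Lower bound for small fluctuations

Both lower bounds use the following lemma, proved in Appendix A. Its two-player rate appears in [8], and its code has the form used in [2].

**Lemma 1.** *Let $U_1,\ldots,U_c$ be independent and uniform on $\mathbb F_q^l$. Let Player $i$ generate $X_i$ from $U_i$ with private randomness, with $|X_i|^2\le P$. For every*
$$0<R<2I(Y;U_{[c]})-I(Y;\vec U),$$
*there are codes with $k_n=\lfloor nR/\log q\rfloor$ such that*
$$\epsilon_n\to0,\qquad I(\mathbf Y;\vec M|M_{[c]})\to0.\tag{18}$$

Condition (18) implies (5), since $\vec M_{\mathcal J}$ is independent of $M_{[c]}$ for $\mathcal J\subsetneq[c]$.

To prove (10), we may assume $\Lambda\ge2$. Choose a prime $q\in[\Lambda/2,\Lambda]$. Identify $U_i\in\mathbb F_q^m$ with a point of $\{0,\ldots,q-1\}^m\subset\mathbb X$, and send $X_i=U_i/2$. Then
$$2\tilde Y=\sum_iU_i+\xi,\qquad \xi:=\sum_i(G_i-1)U_i+2N.$$
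Since $\delta q\le1$, we have $\mathbb E|\xi|^2=O(1)$, so the integer vector $\lfloor\xi\rfloor$ has entropy $O(1)$. Together with $\tilde Y$, it determines $\sum_iU_i$. Thus $I(Y;U_{[c]})\ge m\log q-O(1)$.

Also, $\mathbb E|\tilde Y|^2=O(q^2)$, so the Gaussian maximum-entropy bound gives $I(Y;\vec U)\le m\log q+O(1)$. Lemma 1 yields (10), which completes the proof of Theorem 3. $\square$

### C. Double-logarithmic lower bound

Steps (1)–(4) treat two players.

**Step (1): A walk defined by the data.** Take the complete ternary tree of depth $d$, with leaves at level $0$ and the root at level $d$. It has $l=(3^d-1)/2$ internal nodes. Player $i$'s variable $u_i\in\mathbb F_2^l$ assigns one bit to each internal node. Write $u=(u_1,u_2)$.

We attach to each node a word over the alphabet $\{0,1\}^2$. Put ${\uparrow}:=(1,1)$ and ${\downarrow}:=(0,0)$. Every leaf has the word ${\downarrow}^7{\uparrow}^7$.

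Consider a node at level $v\ge1$ with bits $a_1,a_2$, whose children have words $\omega_0,\omega_1,\omega_2$. With $s:=2^v$, $\mathsf a:=(a_1,1-a_2)$ and $\bar{\mathsf a}:=(1-a_1,a_2)$, its word is
$$\omega_0\ {\uparrow}^{s}\ \mathsf a^{2s}\ \omega_1\ \bar{\mathsf a}^{4s}\ \omega_2\ \mathsf a^{2s}\ {\downarrow}^{s}.\tag{19}$$
Let $\sigma_u$ be the word of the root. Its length is $T=34\cdot3^d-20\cdot2^d\ge l$. The positions of its segments do not depend on $u$, and its $i$-th component $\sigma_{u,i}$ depends only on $u_i$. Define the height
$$\eta_u(j):=\sum_{t=1}^j\big(\sigma_{u,1}(t)+\sigma_{u,2}(t)-1\big),\qquad0\le j\le T.$$

The *route* of $u$ starts at the root. It moves to child $0$ if $a_1=a_2$, to child $1$ if $a_1<a_2$, and to child $2$ if $a_1>a_2$. Let $\tau=\tau(u)$ be the position of the last $\downarrow$ in the leaf reached. We claim that
$$\eta_u(j)\ge\eta_u(\tau)+2\qquad\text{whenever }|j-\tau|\ge2.\tag{20}$$

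We prove this by induction on the level $v$, together with the statement that the word ends at height $0$ and has its minimum in $[-5-2^{v+1},-7]$. These statements hold for a leaf.

In (19), the total change of height is $0$, and the three children start at heights
$$0,\qquad s+2s(a_1-a_2),\qquad s-2s(a_1-a_2).$$
The child on the route starts at a height $o\in\{0,-s\}$, and the other two start at height at least $o+s$. The minimum inside the selected child lies in $[o-5-s,\,o-7]$. The other children stay at or above $o+s-5-s=o-5$. The connecting runs are monotone with endpoints at or above $o$. This completes the induction.

**Step (2): An ideal observation.** Let $V(u)$ be the prefix of $\sigma_u$ of length $\tau(u)$. Its length determines the route. Relative to the route, there are three kinds of internal nodes:

- *Open* nodes lie in a subtree to the left of the route, or lie on the route where it takes child $1$ or $2$.
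- *Locked* nodes lie on the route where it takes child $0$.
- *Free* nodes lie in a subtree to the right of the route.

The prefix contains the letter $\mathsf a$ of each open node, and no letter depending on another node's bits. Thus $V(u')=V(u)$ exactly when $u'$ agrees with $u$ at the open nodes and has $a_1=a_2$ at the locked nodes.

Let $U=(U_1,U_2)$ be uniform, and write $V=V(U)$. Condition on a value of $V$ with $n_1$ locked and $n_2$ free nodes. Then $U$ has entropy $(n_1+2n_2)\log2$, and $U_1\oplus U_2$ has entropy $n_2\log2$. Each of the $d$ internal nodes on the route is locked with probability $1/2$. Hence
$$H(U|V)-2H(U_1\oplus U_2|V)=\frac d2\log2.\tag{21}$$

**Step (3): Signals.** For a positive integer $F$, put $B:=2F+2\le4F$. Player $i$ sends
$$X_i=\sum_{j=1}^TD_{i,j}B^{T-j}.\tag{22}$$
Here $D_{i,j}=0$ if $\sigma_{u,i}(j)=0$. All other digits are independent and uniform on $\{2,4,\ldots,2F\}^m\subset\mathbb X$. We use three elementary properties.

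- **(D1)** Every real coordinate of the contribution of the digits after position $j$ lies in $[0,B^{T-j})$. This contribution, or the difference of two such contributions, has norm at most $2B^{T-j}$ in $\mathbb X^2$.
- **(D2)** If two strings of digit pairs first differ at position $j$, their values differ by at least $B^{T-j}$ in some real coordinate.
- **(D3)** Given $u$, the digit pairs at positions $j+1,\ldots,j'$ have $F^{m(j'-j+\eta_u(j')-\eta_u(j))}$ equally likely values.

By the next two lemmas, one channel use reveals $V$ and almost nothing more about $U$. They are proved in Appendices B and C. Put
$$\varepsilon:=C\,8^TF^{-1/5},\tag{23}$$
where $C$ is a sufficiently large constant depending only on $\delta$ and $\beta$.

**Lemma 2.** *There is a decoder that, for every $u$, recovers $V(u)$ from $Y$ with error probability at most $\varepsilon$.*

**Lemma 3.** *If $V(u)=V(u')$, the laws of $Y$ given $u$ and given $u'$ are within total variation distance $\varepsilon$.*

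**Step (4): The rate.** Lemma 2 and Fano's inequality give $H(V|Y)\le(1+2l\varepsilon)\log2$.

At most $4^l$ inputs $u$ share a value of $V$. By Lemma 3, the pointwise minimum of their output densities has mass at least $1-4^l\varepsilon$. This common component carries no information about $u$, so $I(Y;U|V)\le4^l\varepsilon\cdot2l\log2$.

Choose $F=2^{30T}$. Then $\varepsilon=C8^{-T}$, and both bounds are $O(1)$ because $l\le T$. It follows that
$$\begin{aligned}
2I(Y;U_1\oplus U_2)-I(Y;U)&\overset{(a)}=H(U|Y)-2H(U_1\oplus U_2|Y)\\
&\ge H(U|V)-I(Y;U|V)-2H(U_1\oplus U_2|V)-2H(V|Y)\\
&\overset{(b)}\ge\frac d2\log2-O(1),
\end{aligned}$$
where $(a)$ uses $H(U)=2H(U_1\oplus U_2)$ and $(b)$ uses (21).

The signals satisfy $|X_i|^2\le2B^{2T}\le2^{61T^2}$, and $T\le34\cdot3^d$. For large $P$, we can therefore take $d=\frac{\log\log P}{2\log3}-O(1)$. Lemma 1 gives binary codes that satisfy (18) at rate
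$$\frac{\log_32}{4}\log\log P-O(1).$$
For bounded $P$, the lower bound is trivial after enlarging the $O(1)$ term.

**Step (5): More players.** For $1<i<c$, Player $i$ splits its message as $M_i=M_i'\oplus M_i''$, with $M_i'$ uniform and independent. Put $M_1'':=M_1$ and $M_c':=M_c$. In phase $i\in[c-1]$, Players $i$ and $i+1$ use the above code to convey $S_i:=M_i''\oplus M_{i+1}'$, while the others send $0$. Receiver computes $M_{[c]}=\oplus_iS_i$.

The $2(c-1)$ shares are independent and uniform, so the phases are independent. Applying (18) to each phase gives $I(\mathbf Y;\vec M|S_1,\ldots,S_{c-1})\to0$.

Given $\vec M$, the tuple $(S_1,\ldots,S_{c-2})$ is a bijective function of $(M_2',\ldots,M_{c-1}')$ and is therefore uniform. Hence $I(S_1,\ldots,S_{c-1};\vec M|M_{[c]})=0$, and the combined code satisfies (18). Its rate is that of Step (4) divided by $c-1$. This completes the proof of Theorem 2. $\square$

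## VI. Conclusion

Under fast fading that satisfies (F) and is known only to Receiver, the secure modulo sum capacity of a fixed number of players has order $\log\log P$. For Gaussian fluctuations around a common gain, rates of order $\log P$ are possible exactly to the extent described by Theorem 3. Theorem 1 also shows that a large alphabet does not help when the channel's outputs have no excess pairwise overlap.

The coefficient of $\log\log P$ remains undetermined. For two players, our bounds confine it to the range from $0.157$ to $2$, and the construction is useful only at extremely large powers. The capacity for unknown gains that stay constant over several channel uses also remains open.

## Appendix A: Proof of Lemma 1

We use two standard facts. Let $(\mathbf A,\mathbf B)$ be i.i.d. copies of $(A,B)$, where $A$ has a finite alphabet. Let $\Psi$ be an independent universal$_2$ hash function with $e^{nR_h+o(n)}$ output values.

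- If $R_h>H(A|B)$, then $\mathbf A$ can be recovered from $(\Psi(\mathbf A),\mathbf B,\Psi)$ with vanishing error probability [15].
- If $R_h<H(A|B)$, then $I(\Psi(\mathbf A);\mathbf B|\Psi)\to0$ [16], [17].

Write $\Sigma:=U_{[c]}$ and $R_0:=l\log q-I(Y;\vec U|\Sigma)$. The assumption on $R$ reads $R<R_0-H(\Sigma|Y)$. Choose $R'$ with $H(\Sigma|Y)<R'<R_0-R$, and put $k_n':=\lfloor nR'/\log q\rfloor$.

Let $\Psi:\mathbb F_q^{nl}\to\mathbb F_q^{k_n}\times\mathbb F_q^{k_n'}$ be a uniformly random surjective linear map. Both $\Psi$ and its second component are universal$_2$. For independent uniform $\mathbf U_i$, define $(M_i,E_i):=\Psi(\mathbf U_i)$.

By linearity and the first fact, Receiver can recover $\boldsymbol\Sigma$, and thus $M_{[c]}$, from $(\mathbf Y,E_{[c]},\Psi)$.

For $i<c$, the variable $U_i$ is independent of $(\Sigma,\vec U_{[i-1]})$. Hence $H(U_i|Y,\Sigma,\vec U_{[i-1]})\ge R_0$. The chain rule and the second fact give
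$$I(\vec M_{[c-1]},\vec E_{[c-1]};\mathbf Y,\boldsymbol\Sigma\,|\,\Psi)\le\sum_{i<c}I\big(\Psi(\mathbf U_i);\mathbf Y,\boldsymbol\Sigma,\vec{\mathbf U}_{[i-1]}\,\big|\,\Psi\big)\to0.$$
Given $\Psi$, the sequence $\boldsymbol\Sigma$ determines $(M_{[c]},E_{[c]})$, and $\vec M_{[c-1]}$ is independent of $\vec E_{[c-1]}$. Therefore $I(\mathbf Y;\vec M|M_{[c]},\vec E,\Psi)\to0$.

For each $n$, fix a value of $(\Psi,\vec E)$ at which the sum of the error probability and this leakage is at most its average. Given that value, the messages are independent and uniform. Player $i$ encodes by drawing $\mathbf U_i$ uniformly from $\Psi^{-1}(M_i,E_i)$ and generating $\mathbf X_i$ from it. These codes satisfy (18). $\square$

## Appendix B: Proof of Lemma 2

In Appendices B and C, we put $\lambda:=F^{1/10}$, and implicit constants depend only on $\delta$ and $\beta$. By Markov's inequality,
$$\Pr\{\|G\|>\lambda\}+\Pr\{|N|>\lambda\}=O(F^{-1/5}).\tag{24}$$

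For an input $u'$, write $\tau':=\tau(u')$. A *candidate* for $u'$ is a string of digit pairs allowed by $V(u')$ at positions $1,\ldots,\tau'$ and padded with zeros. Call $u'$ *plausible* if the value $x'$ of some candidate satisfies
$$|\tilde Y-G\cdot x'|\le3\lambda B^{T-\tau'}.\tag{25}$$
The decoder outputs a longest word $V(u')$ among plausible inputs.

Fix the true input $u$ and the transmitted digits, with value $x$. By (D1), $u$ is plausible whenever $\|G\|\le\lambda$ and $|N|\le\lambda$.

Suppose that $V(u')$ is not a prefix of $\sigma_u$. Since leaf letters do not depend on the input, the two words differ at a position at most $\tau'-7$. At that position, one word requires a zero digit where the other requires a nonzero digit. So every candidate first differs from the transmitted string at some position $j\le\tau'-7$.

By (D3) and (20), the number of candidates with a given $j$ is at most
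$$F^{m(\tau'-j+1+\eta_{u'}(\tau')-\eta_{u'}(j-1))}\le F^{m(\tau'-j-1)}.$$
For each of them, (D2) and (4) show that $G\cdot(x-x')+N$ has density at most $(\delta B^{T-j})^{-m}$. Thus (25) has probability at most $(6\lambda B^{j-\tau'}/\delta)^m$.

Sum over candidates, over $j$, and over $u'$, using $F\le B$. The probability that some such $u'$ is plausible is at most
$$4^lT\Big(\frac{6\lambda}{\delta F}\Big)^m=O(8^TF^{-1/5}).$$

Outside these exceptional events, the decoder outputs a prefix $V(u')$ of $\sigma_u$ with $\tau'\ge\tau$. Suppose that $\tau'>\tau$. The two positions then belong to different leaves, and $\eta_u=\eta_{u'}$ on $[0,\tau']$. Applying (20) to $u$ gives $\eta_u(\tau')>\eta_u(\tau)$, while applying it to $u'$ gives the opposite inequality. Hence $\tau'=\tau$, and the output is $V(u)$. $\square$

## Appendix C: Proof of Lemma 3

**Step (1): Reduction to an energy.** The inputs $u$ and $u'$ have the same $\tau$, and their words agree through position $\tau+7$. The first $\tau$ digit pairs have the same law under both inputs and are independent of the later digits. By data processing, we may omit their contribution.

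Put $L:=B^{T-\tau}$. Let $\nu$ and $\nu'$ be the laws of the remaining contributions under $u$ and $u'$. By (D1), they are supported in the ball of radius $2L$ in $\mathbb X^2$. Using the same first seven digit pairs couples them within distance $2LB^{-7}$.

Define
$$f_g(y):=\int\phi_1(y-g\cdot x)\,(\nu-\nu')(dx).$$
It suffices to bound $\mathbb E\|f_G\|_1$. For $\|g\|\le\lambda$, the Cauchy–Schwarz inequality on the ball $|y|\le3\lambda L$ gives
$$\|f_g\|_1\le(6\lambda L)^{m/2}\|f_g\|_2+2\Pr\{|N|>\lambda\}.\tag{26}$$

On $\|g\|\le\lambda$, the density of $G$ is at most $O(\lambda^{2m})\,\phi_{\lambda^2}(g_1)\phi_{\lambda^2}(g_2)$. Under this Gaussian law, $g\cdot(x-x')$ is centered Gaussian with covariance $\lambda^2\|x-x'\|^2I$. Hence (3) gives
$$\mathbb E\big[1[\|G\|\le\lambda]\,\|f_G\|_2^2\big]\le O(\lambda^{2m})\,\mathcal E,\tag{27}$$
where
$$\mathcal E:=\iint\psi(\|x-x'\|)\,(\nu-\nu')(dx)\,(\nu-\nu')(dx'),\qquad\psi(r):=(2+\lambda^2r^2)^{-m/2}.$$
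The function $\psi$ is decreasing, with $\psi(r)\le\min(1,r^{-m})$ and $|\psi'(r)|\le2r^{-m-1}$.

**Step (2): Distant pairs.** Put $\rho:=LB^{-2}$ and $\psi_1(r):=\psi(\max(r,\rho))$. This function has Lipschitz constant at most $2\rho^{-m-1}$. Apply the coupling in the variable $x$, and use that $|\nu-\nu'|$ has mass at most $2$. The contribution of $\psi_1$ to $\mathcal E$ is then at most
$$2\cdot2\rho^{-m-1}\cdot2LB^{-7}=8L^{-m}B^{2m-5}\le8L^{-m}/F.$$

**Step (3): Close pairs.** The remainder $\psi_2:=\psi-\psi_1$ satisfies $0\le\psi_2\le\psi$ and vanishes for $r\ge\rho$. The mixed terms in $\nu$ and $\nu'$ contribute nonpositively, so we discard them.

Consider two independent samples from $\nu$. Let $j$ be the number of consecutive positions after $\tau$ at which they agree. By (D2), $\psi_2$ vanishes unless $j\ge2$. By (D3) and (20), each value $j\ge2$ has probability at most
$$F^{-m(j+\eta_u(\tau+j)-\eta_u(\tau))}\le F^{-m(j+2)}.$$
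For this value, (D2) gives $\psi_2\le(B^{j+1}/L)^m$. The same bound holds when all $T-\tau$ positions agree, because $\psi\le1$. The argument for $\nu'$ is identical.

Since $B\le4F$ and $m\le2$, the contribution of $\psi_2$ is at most
$$2L^{-m}\sum_{j=2}^{T-\tau}(B/F)^{m(j+1)}F^{-m}=O(T16^TL^{-m}/F).$$

Thus $\mathcal E=O(T16^TL^{-m}/F)$. Combining (24), (26) and (27), and using $\lambda^{3m}\le F^{3/5}$, we obtain
$$\mathbb E\|f_G\|_1=O(F^{-1/5})+O\Big(\sqrt{\lambda^{3m}\,T16^T/F}\Big)=O(8^TF^{-1/5}).\qquad\square$$
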